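# Capacity criteria for consensus and disturbance rejection in networks of heat equations with time-varying boundary interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-dimensional heat equations with constant, possibly different, diffusivities are coupled at one end by the linear consensus protocol. The graph is directed, time-varying and cut-balanced, and its weights are only required to be locally bounded. Two problems are solved in this setting. First, every agent is shown to converge, away from the controlled end, to a constant profile. Two agents have the same limit for all initial conditions if and only if they are joined by a path of links along each of which a series of capacities diverges. The integral test known for networks of integrators is not sufficient for this. Second, the worst-case gain from boundary disturbances to boundary disagreement is determined up to factors independent of the weights. This yields a necessary and sufficient condition for synchronization of the boundary values under all disturbances of a given polynomial growth. The main tool is a two-sided bound for the adjoint network that is uniform in time and in the size of the gains.

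**Index Terms.** Consensus, synchronization, heat equation, boundary control, switching graphs, capacity.

## I. Introduction

A basic question about networked systems is how much interaction the agents need in order to agree. For integrators, $\dot x_i=\sum_j a_{ij}(t)(x_j-x_i)$, bounded weights and uniform connectivity suffice [2]. Hendrickx and Tsitsiklis [3] gave an exact answer for *cut-balanced* graphs, in which the weights crossing any cut in the two directions are comparable. All states then converge, however large the weights, and the clusters are the components of the graph of links with $\int_0^\infty a_{ij}=\infty$. Reciprocity that holds only over time is treated in [4].

Less is known for agents governed by partial differential equations. Following [5], Pilloni, Pisano, Orlov and Usai [1] studied identical heat equations with boundary sensing and actuation on a fixed undirected graph. They proved average consensus for a linear protocol and rejected boundary disturbances with a sliding-mode protocol. They left open directed graphs, switching graphs and non-identical agents. Later work includes cooperative output regulation of parabolic agents [6], [7], leader-follower synchronization with in-domain coupling [8], and input-to-state estimates under several kinds of disturbance [9]. These papers design particular controllers. To our knowledge, the time-varying interactions that make heat processes agree have not been characterized.

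This paper gives such a characterization for the linear protocol of [1], with different constant diffusivities and arbitrary locally bounded cut-balanced weights. The answer differs from that of [3]. A contact of duration $\ell$ moves heat of order at most $\sqrt\ell$ at any gain, and contacts close in time screen each other. Both effects are measured by a capacity $\operatorname{Cap}$ on the time axis, defined in (1). There are two main results.

1. **Consensus (Theorem 1).** The total control effort is bounded independently of the gains, and every agent converges in the interior. The clusters are exactly the components of the graph of links with
$$\sum_{n\ge0}\operatorname{Cap}(a_{ij}+a_{ji};[n,n+1])=\infty .$$
This test does not involve the diffusivities.

2. **Disturbance rejection (Theorem 2).** The gain from boundary disturbances to boundary disagreement is comparable to $h_*+\sqrt{h_*}$. Here $h_*$ is the infimum of the lengths $h$ such that every cut has capacity at least $\frac12\min\{\sqrt h,1\}$ on every window of length $h$.

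The two statements are modeled on Wiener's test [10] and on the capacitary eigenvalue estimates of Maz'ya and Shubin [11]. For a single rod with a randomly switching boundary condition, the disproportionate effect of brief contacts was found by Lawley and Keener [12].

Weighted sums of sorted states, the tool of [3], are used here near the controlled end. They do not directly give a Lyapunov functional when the diffusivities differ. We therefore work with the adjoint network, whose lower bound is an infinite-dimensional counterpart of the bounds on absolute probability sequences in [13]. Applied to a graph with perturbed weights, this bound controls the total effort.

Section II introduces the capacity and collects preliminary facts. Sections III and IV treat consensus and robust synchronization. Section V works out examples, Section VI concludes, and the Appendix proves Theorem 2.

## II. Mathematical Preliminaries and Notations

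The letters $c,C$ denote positive constants that may change from line to line. They depend only on the number $N\ge2$ of agents, the diffusivities, and the constant $K$ of Assumption 1. We write $A\asymp B$ for $cB\le A\le CB$. For a vector $v$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Set
$$\kappa(t)=(\pi t)^{-1/2},\qquad \omega(h)=h+\sqrt h .$$
Convolutions are causal and start at the left end of the interval under consideration.

### A. The capacity of a gain

For a bounded function $b\ge0$ on a bounded interval $I$, define
$$\operatorname{Cap}(b;I)=\sup_{\varphi\ge0}\frac{\left(\int_I\varphi\right)^2}{\mathcal E(\varphi)},\qquad
\mathcal E(\varphi)=\int_I\frac{\varphi^2}{b}+\frac1{2\sqrt\pi}\iint_{I\times I}\frac{\varphi(s)\varphi(t)}{|t-s|^{1/2}}\,ds\,dt. \tag{1}$$
Here $\varphi$ vanishes where $b$ does, and $0/0=0$. One may read $\varphi$ as a heat flux, and the two terms of $\mathcal E$ as the dissipation in the link and in the rod.

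The second term equals $\int\varphi\,(\kappa*\varphi)$. The Fourier transform of $\kappa$ is $(\mathrm i\nu)^{-1/2}$, whose modulus is $\sqrt2$ times its real part. In particular, this term is a positive definite quadratic form.

Directly from (1), the capacity increases with $b$ and $I$, is invariant under time reversal, and satisfies
$$\operatorname{Cap}(\lambda b;I)\le\lambda\operatorname{Cap}(b;I)\quad(\lambda\ge1),\qquad
\operatorname{Cap}(b;I)\le\min\Big\{\int_Ib,\ 2\sqrt{\pi|I|}\Big\}. \tag{2}$$

**Lemma 1.**

*(a)* $\operatorname{Cap}(b_1+b_2;I)\le\operatorname{Cap}(b_1;I)+\operatorname{Cap}(b_2;I)$.

*(b) If $v,\mu\ge0$ on $I$ and $v+\kappa*\mu\ge1$ wherever $b>0$, then*
$$\operatorname{Cap}(b;I)\le2\int_I(bv+\mu).$$

*(c) If $I$ is divided into $n$ intervals of length $h$, with capacities $C_1,\dots,C_n$, then*
$$\frac1{\operatorname{Cap}(b;I)}\le\frac3{\sum_mC_m}+\frac1{2\sqrt{\pi h}},\qquad
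\frac1{\operatorname{Cap}(b;I)}\le\frac3{n\min_mC_m}+\frac2{\sqrt{\pi nh}}. \tag{3}$$

**Proof of Lemma 1.** (a) Split $\varphi$ into $\varphi_m=\varphi b_m/(b_1+b_2)$, $m=1,2$. The energies of $\varphi_m$ relative to $b_m$ add up to at most $\mathcal E(\varphi)$. The Cauchy–Schwarz inequality gives the claim.

(b) Let $z$ solve
$$z(t)+\int_t^{\sup I}\kappa(s-t)b(s)z(s)\,ds=1 .$$
In reversed time, $z$ is the end temperature of a semi-infinite rod that starts at temperature $1$ and loses heat at rate $bz$. Hence $0\le z\le1$.

Put $\varphi_0=bz$ and $H=\int\varphi_0$. For every $\varphi$ of finite energy,
$$\int\varphi=\int\frac{\varphi_0\varphi}b+\int\varphi_0\,(\kappa*\varphi)\le\sqrt{2\,\mathcal E(\varphi_0)\,\mathcal E(\varphi)},$$
where the inequality uses the Fourier transform of $\kappa$. The equality with $\varphi=\varphi_0$ gives $\mathcal E(\varphi_0)=H$, so $\operatorname{Cap}(b;I)\le2H$. Finally,
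$$H\le\int\varphi_0\,(v+\kappa*\mu)=\int bzv+\int(1-z)\mu\le\int(bv+\mu).$$

(c) Take nearly optimal densities $\varphi_m$ of mass one on the subintervals, and put $\varphi=\sum w_m\varphi_m$ with $w_m\ge0$ and $\sum w_m=1$. Bound the cross terms of adjacent intervals by Cauchy–Schwarz, and the others by the maximum of the kernel. This gives
$$\frac1{\operatorname{Cap}(b;I)}\le3\sum_m\frac{w_m^2}{C_m}+\sum_{|m-m'|\ge2}\frac{w_mw_{m'}}{2\sqrt{\pi(|m-m'|-1)h}} .$$
The choices $w_m=C_m/\sum_{m'} C_{m'}$ and $w_m=1/n$ yield (3). $\square$

### B. Graph definitions and properties

The weight $a_{ij}(t)\ge0$, with $a_{ii}=0$, measures the influence of agent $j$ on agent $i$. The Laplacian is defined by $(L(t)v)_i=\sum_ja_{ij}(t)(v_i-v_j)$. A *cut* is a nonempty proper set $S$ of agents, and
$$a_S(t)=\sum_{i\in S,\ j\notin S}a_{ij}(t).$$

**Assumption 1.** *The weights are measurable and bounded on bounded intervals. There is $K\ge1$ such that $a_S(t)\le Ka_{S^c}(t)$ for all cuts $S$ and all $t$.*

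This covers undirected graphs, weight-balanced digraphs, and weights with $a_{ij}\le Ka_{ji}$. It also covers arbitrary switching among strongly connected unweighted digraphs, multiplied by any locally bounded common gain.

If a function is the maximum or minimum of finitely many linear forms, a form is called *active* at a point when it attains the extremum there. Part (b) below is essentially the estimate of [3].

**Lemma 2.** *Let Assumption 1 hold.*

*(a) For $p\in[0,\infty)^N$ put $\Lambda_i(p)=\min_{S\ni i}(K+1)^{1-|S|}\sum_{j\in S}p_j$, the minimum being over all sets of agents containing $i$. Then $(K+1)^{1-N}p_i\le\Lambda_i(p)\le p_i$, and every form $\xi$ active at $p$ satisfies $\xi\cdot(-L^Tp)\ge0$.*

*(b) There is a seminorm $W$, depending only on $N$ and $K$, that is a maximum of finitely many linear forms and satisfies $c\operatorname{osc}v\le W(v)\le\operatorname{osc}v$. Every form $\xi$ active at $v$ satisfies*
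$$\xi\cdot(-Lv)\le-c\sum_{i,j}a_{ij}|v_i-v_j|.$$

**Proof of Lemma 2.** (a) The two bounds are immediate. Let $S$ attain the minimum, and put $P=\sum_{j\in S}p_j$. Comparison with $S\cup\{j\}$ gives $p_j\ge KP$ for $j\notin S$. Therefore
$$\sum_{m\in S}(-L^Tp)_m=\sum_{m\in S,\,j\notin S}(a_{jm}p_j-a_{mj}p_m)\ge P\,(Ka_{S^c}-a_S)\ge0 .$$

(b) Let $\xi_1,\dots,\xi_N$ have sum one, with $\xi_m$ proportional to $(K+1)^m$. Let $W_+(v)$ be the maximum of $\sum_m\xi_mv_{\pi(m)}$ over all permutations $\pi$. An active permutation sorts $v$ increasingly. Relabel the agents accordingly and put $S_m=\{1,\dots,m\}$. Then
$$\xi\cdot(-Lv)=\sum_{m<N}(v_{m+1}-v_m)\sum_{i\le m<j}(\xi_ia_{ij}-\xi_ja_{ji}).$$
The inner sum is at most $\xi_m\big(a_{S_m}-(K+1)a_{S_m^c}\big)\le-c\,(a_{S_m}+a_{S_m^c})$. This proves the inequality for $W_+$.

Take $W(v)=W_+(v)+W_+(-v)$. Since $W_+(v)$ exceeds the mean of $v$ unless $v$ is constant, $W$ is a seminorm that vanishes exactly on constant vectors. Since $W_+(v)\le\max_iv_i$, it is at most $\operatorname{osc}v$. $\square$

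### C. Facts about the heat equation

A *rod* is an interval $(0,l_i)$ on which $v_t=v_{xx}$ and $v_x(l_i,t)=0$. Its *inflow* is $-v_x(0,t)$. Given $N$ rods, put $l=\min_il_i$ and call $(0,l)$ the *collar*. On the collar, $v=(v_1,\dots,v_N)$ is a vector solution of one heat equation.

Solutions are weak solutions with bounded initial data and locally bounded inflows. They are continuous up to the ends after the initial time, and also at the initial time if the data are continuous. The following facts are standard; see [14] for the underlying parabolic theory.

**(H1)** Let the inflow be $A(t)v(0,t)+\psi(t)$, where $A$ and $\psi$ are locally bounded and $A$ has nonnegative off-diagonal entries. There is a unique solution, and it is nonnegative if $\psi$ and the data are. The same holds on the collar with Dirichlet data at $x=l$.

**(H2)** The response of rod $i$ at $x=0$ to its inflow is a convolution with a kernel lying between $0$ and $1/l_i+\kappa$. For $x\ge\delta>0$, the kernel is bounded and tends uniformly to $1/l_i$. On the collar with a zero Dirichlet condition at $x=l$, the kernel $g_0$ at $x=0$ satisfies $c\kappa\le g_0\le\kappa$ on $(0,3]$.

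**(H3)** Let $v$ have inflow $f$, and let $\Phi$ be a maximum of finitely many linear forms. Suppose that $\xi\cdot f(t)\le\phi(t)$ for all forms active at $v(0,t)$. Then $\Phi(v)$ is a subsolution on the collar with inflow at most $\phi$. This follows from the chain rule for the smooth convex functions $\varepsilon\log\sum_\xi e^{\xi\cdot v/\varepsilon}$, as $\varepsilon\to0$. Minima give supersolutions in the same way.

**(H4)** If $v$ has inflow $f$, and $p$ is a solution in reversed time with inflow $F$, then
$$\frac d{dt}\sum_i\int_0^{l_i}p_iv_i\,dx=p(0,t)\cdot f(t)-v(0,t)\cdot F(t).$$

## III. Consensus for Heat Processes on Time-Varying Graphs

Agent $i$ has state $Q_i(\varsigma,t)$, $\varsigma\in(0,1)$, diffusivity $\theta_i>0$, and a bounded initial condition. It obeys
$$Q_{i,t}=\theta_iQ_{i,\varsigma\varsigma},\qquad Q_{i,\varsigma}(0,t)=0,\qquad Q_{i,\varsigma}(1,t)=u_i(t)+\psi_i(t). \tag{4}$$
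With $y_i(t)=Q_i(1,t)$, the protocol is that of [1] with a time-varying Laplacian:
$$u(t)=-L(t)y(t). \tag{5}$$
In this section the disturbance $\psi$ is zero, except in Lemma 5. Put
$$O(t)=\sup_{i,\varsigma}Q_i(\varsigma,t)-\inf_{i,\varsigma}Q_i(\varsigma,t),\qquad J(t)=\sum_{i,j}a_{ij}(t)\,|y_i(t)-y_j(t)|.$$
Then $|u_i|\le J$. When $\psi=0$, (H1) shows that the supremum of the states does not increase and their infimum does not decrease.

**Normal form.** The substitution $x=(1-\varsigma)/\sqrt{\theta_i}$ turns agent $i$ into a rod of length $l_i=\theta_i^{-1/2}$ with inflow $\sqrt{\theta_i}(u_i+\psi_i)$. In all lemmas and proofs we use this variable and absorb $\sqrt{\theta_i}$ into $a_{ij}$ and $\psi_i$. Assumption 1 persists with a new $K$, and by (2) capacities change by bounded factors. The inflow is now $-Ly+\psi$. The *adjoint network* consists of the same rods with inflow $-L^Tp(0,t)$.

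Four lemmas precede the first main result.

**Lemma 3.** *Let $p\ge0$ be a solution on some of the rods during $[s,s+h]$. Suppose that $p(\cdot,s)\le\alpha$ and that the sum of the inflows is at most $\sigma\ge0$. Then $p\le C_0(\alpha+\sigma\omega(h))$, where $C_0\ge1$ depends only on $N$ and the lengths.*

**Proof of Lemma 3.** The total mass is at most $C\alpha+\sigma h$. After even reflection at $l_i$, the points $x\in[l,l_i]$ are at distance at least $l$ from the ends. The interior estimate for the heat equation gives $p_i\le C(\alpha+\sigma h)$ there.

On the collar, $P=\sum_ip_i$ is a solution with inflow at most $\sigma$. Comparison with a semi-infinite rod gives $P\le C(\alpha+\sigma h)+\sigma\int_0^h\kappa$. $\square$

The next lemma is the central estimate.

**Lemma 4.** *Under Assumption 1, the solution of the adjoint network with $p(\cdot,0)\equiv1$ satisfies $c\le p_i(x,t)\le C$ for all $i$, $x$ and $t\ge0$.*

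**Proof of Lemma 4.** The inflows sum to zero. Thus the total mass is conserved, and Lemma 3 gives the upper bound. Put $q_i(t)=\min_xp_i(x,t)$ and $M_i(t)=\int p_i(x,t)\,dx$.

*Step 1: short times.* We show that, for every $s\ge0$,
$$q_i(t)\ge c\,q_i(s)\quad(s\le t\le s+3),\qquad q_i(s+3)\ge c\,M_i(s). \tag{6}$$

Let $w$ be the solution on the collar with zero inflow that agrees with $p_i$ at time $s$ and at $x=l$. Let $w'$ be the solution on rod $i$ that agrees with $p_i$ at time $s$ and vanishes at $x=0$. Then $p_i\ge w'$. By Lemma 2(a) and (H3), on the collar,
$$p_i\ge\Lambda_i(p)\ge(K+1)^{1-N}w .$$
Neither comparison problem contains the weights.

For $s\le t\le s+3$ we have $p_i\ge w'\ge c\,q_i(s)$ on $[l,l_i]$. Hence $w\ge c\,q_i(s)$, which proves the first inequality.

For the second, at least half of $M_i(s)$ lies in $[0,l/2]$ or in $[l/2,l_i]$. Using the positive heat kernel for $w$ or for $w'$, respectively, we get $p_i(\cdot,s+1)\ge cM_i(s)$ on $[l/4,3l/4]$. Restarting $w'$ at time $s+1$ gives $p_i\ge cM_i(s)$ on $[l,l_i]\times[s+2,s+3]$. Restarting $w$ at time $s+2$ gives a bound of the same form on the collar at time $s+3$.

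*Step 2: all times.* Sort the continuous functions $q_i$ as $q_{(1)}\ge\dots\ge q_{(N)}$. Conservation of mass and (6) give $q_{(1)}\ge c$. Assume that $q_{(k)}\ge\varepsilon$ at all times, where $\varepsilon\le1$. It suffices to prove $q_{(k+1)}\ge c\varepsilon$.

Suppose that $q_{(k+1)}(t)<\varepsilon/2$, and let $\tau<t$ be the last time at which $q_{(k+1)}=\varepsilon/2$. During $[\tau,t]$ no $q_j$ lies in $(\varepsilon/2,\varepsilon)$. So the set $S=\{j:q_j\le\varepsilon/2\}$ is constant there, $q_{(k+1)}=\max_{j\in S}q_j$, and $p_j\ge\varepsilon$ for $j\notin S$. Some $i\in S$ has $q_i(\tau)=\varepsilon/2$. If $t\le\tau+3$, the first inequality in (6) finishes the argument.

Otherwise put $b_m=\sum_{j\notin S}a_{mj}$ and $\beta_m=\sum_{j\notin S}a_{jm}$ for $m\in S$. Let $\tilde p$ be the solution on the rods of $S$ with inflows
$$\sum_{n\in S}(a_{nm}\tilde p_n-a_{mn}\tilde p_m)-b_m\tilde p_m+\frac{\beta_m}{a_{S^c}}\sum_{n\in S}b_n\tilde p_n, \tag{7}$$
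all values being taken at $x=0$. When $a_{S^c}=0$, all $b_n$ vanish and the last term is read as zero. At time $\tau$, let $\tilde p$ equal $\eta=\varepsilon/(2KC_0)$ on rod $i$ and zero elsewhere.

The last term of (7) returns to $S$ all the mass that leaves it. Thus $\tilde p$ conserves mass, and $0\le\tilde p\le C_0\eta$ by Lemma 3. By cut balance, that term is at most
$$\beta_mKC_0\eta\le\beta_m\varepsilon\le\sum_{j\notin S}a_{jm}p_j(0,\cdot).$$
The right side is what $p_m$ actually receives from outside $S$. By (H1), $p\ge\tilde p$ on the rods of $S$ during $[\tau,t]$. Hence $\sum_{m\in S}M_m(t-3)\ge\eta l_i$, and the second inequality in (6) gives $q_{(k+1)}(t)\ge c\varepsilon$. $\square$

The influence across a cut is limited by its capacity.

**Lemma 5.** *Let $Q$ solve (4)–(5) on $I=[s,s+h]$, with $|y_j|\le M$ for all $j$. Suppose that $Q_m(\cdot,s)=0$ and $\psi_m=0$ for all $m$ in a cut $S$. Let $\mathcal C$ be the sum of the capacities of $a_S$ over a partition of $I$ into intervals of length at most one. Then*
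$$\Big|\sum_{m\in S}\int Q_m(x,s+h)\,dx\Big|\le CM\mathcal C,\qquad
\Big|\sum_{m\in S}\int_Iy_m\,dt\Big|\le CM\omega(h)\,\mathcal C. \tag{8}$$

**Proof of Lemma 5.** Let $\tilde p$ evolve on the rods of $S$ in reversed time, from the constant value $\alpha\ge0$ at time $s+h$. Its inflows are given by (7) with the last term replaced by a constant $\sigma\ge0$. Put $\varphi=\sum_{m\in S}b_m\tilde p_m(0,\cdot)$. By (H4),
$$\Big|\alpha\sum_{m\in S}\int Q_m(x,s+h)\,dx+\sigma\sum_{m\in S}\int_Iy_m\Big|
=\Big|\int_I\sum_{m\in S,\,j\notin S}\tilde p_m(0,\cdot)\,a_{mj}y_j\Big|\le M\int_I\varphi .$$

Let $B=\alpha+\sigma\omega(h)$. On the collar, $P=\sum_m\tilde p_m$ has inflow $|S|\sigma-\varphi$, and $P\le CB$ by Lemma 3. On an interval $I'$ of the partition, taken in reversed time, (H2) therefore gives
$$P(0,\cdot)+c\,\kappa*\varphi\le CB .$$
Multiply by $\varphi$, integrate over $I'$, and use $\varphi\le a_SP(0,\cdot)$. This gives $\mathcal E(\varphi)\le CB\int_{I'}\varphi$, and so $\int_{I'}\varphi\le CB\operatorname{Cap}(a_S;I')$ by (1). Sum over $I'$, and take $(\alpha,\sigma)=(1,0)$ and $(0,1)$. $\square$

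**Lemma 6.** *A solution of the adjoint network on $[0,s]$ that vanishes at time $s$ vanishes at time $0$.*

**Proof of Lemma 6.** Extend $p$ and its inflow $F$ by zero after $s$. The weights are bounded on $[0,s]$, so $|F|\le A|p(0,\cdot)|$ for some $A$. Let $\chi(t)$ be smooth, zero near $0$ and equal to one for $t\ge\varepsilon$. Then $w=\chi p$ has compact support in time, and its Laplace transform satisfies
$$\hat w_i(0,z)=R_i(0,z)\widehat{\chi F_i}(z)+\int_0^{l_i}R_i(x,z)\widehat{\chi'p_i}(x,z)\,dx,\qquad
R_i(x,z)=\frac{\cosh(\sqrt z(l_i-x))}{\sqrt z\sinh(\sqrt z\,l_i)} .$$

There are arbitrarily large $\lambda$ with $|\sin\lambda l_i|\ge1/(2N)$ for all $i$, since the exceptional set has upper density at most $1/2$. On the line $\operatorname{Re}z=-\lambda^2$, write $\sqrt z=\alpha+\mathrm i\beta$ with $\alpha\ge0$. Then $\lambda\le|\beta|\le\lambda+\alpha$, so
$$\sqrt2\,|\sinh(\sqrt z\,l_i)|\ge\sinh\alpha l_i+|\sin\beta l_i|\ge\max\{\sinh\alpha l_i,\ |\sin\lambda l_i|\}.$$
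The numerator of $R_i$ is at most $1+\sinh\alpha l_i$ in modulus. Hence $|R_i|\le C/\lambda$ on this line.

Plancherel's identity now gives
$$\|e^{\lambda^2t}w(0,\cdot)\|_{L^2}\le\frac{CA}\lambda\|e^{\lambda^2t}w(0,\cdot)\|_{L^2}+A'e^{\lambda^2\varepsilon},$$
with $A'$ independent of $\lambda\ge1$. Letting $\lambda\to\infty$ shows that $p(0,t)=0$ for $t>\varepsilon$. As $\varepsilon$ is arbitrary, $F=0$. The rods are then insulated, and their cosine expansions give $p(\cdot,0)=0$. $\square$

Let $\mathcal G_\infty$ be the undirected graph in which $i$ and $j$ are adjacent when
$$\sum_{n\ge0}\operatorname{Cap}(a_{ij}+a_{ji};[n,n+1])=\infty. \tag{9}$$

**Theorem 1.** *Consider (4)–(5) with $\psi=0$, under Assumption 1.*

*(i) For every $s\ge0$,*
$$\int_s^\infty J(t)\,dt\le C\,O(s). \tag{10}$$
*Each $Q_i(\cdot,t)$ converges to a constant $Q_i^*$, uniformly for $\varsigma$ in compact subsets of $[0,1)$.*

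*(ii) The equality $Q_i^*=Q_j^*$ holds for all initial conditions at time $0$ if and only if $i$ and $j$ lie in the same component of $\mathcal G_\infty$.*

*(iii) If $\mathcal G_\infty$ is connected, the convergence is uniform on $[0,1]$. If in addition $1_N^TL(t)=0$ for all $t$, the common limit is*
$$Q^*=\frac{\sum_i\theta_i^{-1}\int_0^1Q_i(\varsigma,0)\,d\varsigma}{\sum_i\theta_i^{-1}} .$$

**Proof of Theorem 1.** *(i)* Along the given solution, define
$$a_{ij}'=a_{ij}\Big(1+\tfrac12\operatorname{sgn}(y_j-y_i)\Big).$$
These weights satisfy Assumption 1 with $3K$ in place of $K$. Fix $T>s$, and let $p$ solve their adjoint network in reversed time from $p(\cdot,T)\equiv1$. By (H4) and Lemma 4,
$$\frac d{dt}\sum_i\int p_iQ_i\,dx=\sum_{i,j}p_i(0,t)(a_{ij}-a_{ij}')(y_j-y_i)\le-cJ .$$
The mass of $p$ is constant, and $Q$ stays in a fixed interval of length $O(s)$. So the differentiated quantity changes by at most $CO(s)$ on $[s,T]$. This proves (10).

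In particular $u$ is integrable, and convergence follows from (H2) by dominated convergence. Since $Q$ is bounded, it also converges in $L^1$.

*(ii), sufficiency.* Let $\bar Q_i(s)$ be the mean of $Q_i(\cdot,s)$. By (H2), for $t\ge s+1$,
$$|y_i(t)-\bar Q_i(s)|\le Ce^{-c(t-s)}\|Q_i(\cdot,s)-\bar Q_i(s)\|_{L^1}+C\int_s^tJ+\int_s^t\kappa(t-\tau)J(\tau)\,d\tau. \tag{11}$$
The same bound, without the last term, holds for $|Q_i(x,t)-\bar Q_i(s)|$ when $x\ge l$.

Suppose that $\Delta=|Q_i^*-Q_j^*|>0$. Take $s=n-1$ and $t\in[n,n+1]$. The first two terms on the right of (11) tend to zero as $n\to\infty$. For large $n$, therefore,
$$|y_i-y_j|+2\,\kappa*J\ge\Delta/2\quad\text{on }[n,n+1].$$
Apply Lemma 1(b) on $[n-1,n+1]$ with $b=(a_{ij}+a_{ji})1_{[n,n+1]}$. It gives
$$\operatorname{Cap}(a_{ij}+a_{ji};[n,n+1])\le\frac{12}\Delta\int_{n-1}^{n+1}J .$$
By (10), the series (9) converges. Hence adjacent agents of $\mathcal G_\infty$ have the same limit.

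*(ii), necessity.* Let $S$ be the component of $i$, and let $j\notin S$. By Lemma 1(a), the capacity series of $a_S$ and of $a_{S^c}$ converge. Start the network at an integer time $s$ with $Q=0$ on $S$ and $Q=1$ on $S^c$. Apply the first inequality in (8) to $Q$ on $S$ and to $1-Q$ on $S^c$. For large $s$ it gives $Q_i^*<\frac12<Q_j^*$.

It remains to move the starting time back to $0$. By (H4) and Lemma 3, the linear functional $Q(\cdot,s)\mapsto Q_i^*-Q_j^*$ is bounded in the $L^1$ norm. It is thus represented by a bounded function $\zeta$, which is nonzero by the preceding paragraph.

By (H4), the functional $Q(\cdot,0)\mapsto Q_i^*-Q_j^*$ is represented by $p(\cdot,0)$, where $p$ solves the adjoint network in reversed time from $p(\cdot,s)=\zeta$. Lemma 6, applied to the time-reversed weights, shows that $p(\cdot,0)\neq0$. So $Q_i^*\ne Q_j^*$ for all initial conditions outside a hyperplane.

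*(iii)* By (H3), $\max_iQ_i$ and $-\min_iQ_i$ are subsolutions on the collar with inflow at most zero. Convergence to $Q^*$ at $x=l$ therefore implies uniform convergence on the collar. If $1_N^TL=0$ for the original weights, then $\sum_i\theta_i^{-1}\int_0^1Q_i\,d\varsigma$ is conserved, which identifies $Q^*$. $\square$

**Remark 1.** Parts (i) and (iii) and the sufficiency in (ii) concern a single trajectory. They therefore apply to state-dependent and adaptive weights, whenever Assumption 1 holds along that trajectory.

## IV. Robust Synchronization under Boundary Disturbances

The disturbance $\psi$ in (4) is now measurable and locally bounded. For $t_0\ge0$ define the disturbance gain
$$\Gamma(t_0)=\sup\big\{\operatorname{osc}y(t):\ t\ge t_0,\ Q(\cdot,t_0)=0,\ |\psi_i|\le1\text{ for all }i\big\}.$$

Given $t_0$, call a length $h>0$ *$\gamma$-good* if
$$\operatorname{Cap}(a_S;[t,t+h])\ge\gamma\min\{\sqrt h,1\}\quad\text{for all cuts }S\text{ and all }t\ge t_0 .$$
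Let $h_*(t_0)$ be the infimum of the $\frac12$-good lengths, with $\inf\emptyset=\infty$. The second inequality in (3) shows that
$$h\text{ is }\gamma\text{-good}\quad\Longrightarrow\quad nh\text{ is }\tfrac12\text{-good for every integer }n\ge16/\gamma^2. \tag{12}$$
Indeed, the reciprocal capacity of a window of length $nh$ is at most $\big(3/(\gamma\sqrt n)+2/\sqrt\pi\big)/\min\{\sqrt{nh},1\}$. In particular, passing to the normal form changes $h_*$ by a bounded factor.

One comparison solution is needed.

**Lemma 7.** *For each $s$ there is a disturbance $\psi^0$, with $c\le\psi_i^0\le C$ for $t>s$, whose response $Z$ from rest at time $s$ has all boundary values equal to $\omega(t-s)$, for any weights. Consequently, the response from rest to any disturbance satisfies*
$$|Q_i(x,t)|\le C\,\omega(t-s)\,\|\psi\|_{L^\infty(s,t)}. \tag{13}$$

**Proof of Lemma 7.** Take $s=0$, and impose the Dirichlet value $\omega(t)$ at $x=0$ on each rod. The resulting inflow is $\psi_i^0=\rho_i*\omega'$, where
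$$\rho_i(t)=\frac2{l_i}\sum_{n\ge0}e^{-(n+1/2)^2\pi^2t/l_i^2},\qquad \omega'(t)=1+\frac1{2\sqrt t}.$$
The function $\rho_i$ is comparable to $t^{-1/2}$ on $(0,1]$ and decays exponentially. Hence $c\le\psi_i^0\le C$.

The coupling (5) vanishes on $Z$, so $Z$ solves the network with disturbance $\psi^0$. Comparison with multiples of $\pm Z$ gives (13). $\square$

**Theorem 2.** *Consider (4)–(5) under Assumption 1.*

*(i) For every $t_0\ge0$, with $h_*=h_*(t_0)$ possibly infinite,*
$$c\,\big(h_*+\sqrt{h_*}\big)\le\Gamma(t_0)\le C\,\big(h_*+\sqrt{h_*}\big). \tag{14}$$

*(ii) The undisturbed network reaches consensus exponentially, uniformly in the starting time $s\ge t_0$, if and only if $h_*(t_0)<\infty$. In that case,*
$$O(t)\le2\exp\Big(-\frac{c\,(t-s)}{1+h_*(t_0)}\Big)O(s),\qquad t\ge s\ge t_0. \tag{15}$$

*(iii) Let $m\ge0$. The boundary values synchronize, that is, $\operatorname{osc}y(t)\to0$, for all initial conditions and all disturbances with $\sup_t(1+t)^{-m}|\psi(t)|<\infty$ if and only if*
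$$\lim_{t\to\infty}t^{2m}h_*(t)=0. \tag{16}$$

**Proof of Theorem 2.** The proof is given in the Appendix.

**Remark 2.** If the diffusivities are equal, $Q_i-Q_j$ solves a heat equation. Then $\operatorname{osc}y\to0$ is equivalent to uniform synchronization of the whole profiles. For different diffusivities, part (iii) concerns the boundary values only. This cannot be improved, since a common boundary ramp produces different interior profiles.

**Remark 3.** By (2), bounded weights keep $h_*$ away from zero. The linear protocol therefore needs unbounded gains in order to reject every bounded disturbance. The sliding-mode protocol of [1] uses fixed gains, and requires a known bound on $\dot\psi$ and the measurement of $\dot y$.

## V. Examples

Let $L(t)=k(t)L_0$, where $L_0$ is the Laplacian of a fixed connected, undirected, unweighted graph. A constant test function in (1), together with (2), gives the capacity of a pulse of height $k$ and duration $\ell$:
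$$\Big(\frac1{k\ell}+\frac4{3\sqrt{\pi\ell}}\Big)^{-1}\le\operatorname{Cap}(k;[0,\ell])\le\min\{k\ell,\ 2\sqrt{\pi\ell}\}. \tag{17}$$

### A. Consensus

*Bounded weights.* On an interval of length one, the test function $\varphi=b$ gives $\operatorname{Cap}(b;I)\ge\int_Ib\,/(1+2\|b\|_\infty)$. Thus, for any bounded cut-balanced weights, (9) reduces to the integral test of [3].

*One contact per unit time.* Let $k=k_n$ on $[n,n+\ell_n]$, with $\ell_n\le1$, and let $k=0$ elsewhere. Consensus holds if and only if
$$\sum_n\min\{k_n\ell_n,\sqrt{\ell_n}\}=\infty .$$
For $\ell_n=n^{-2}$ and $k_n=n$ it holds, although the total contact time is finite. For $\ell_n=n^{-3}$ no choice of gains achieves it, whereas integrators agree already with $k_n=n^2$.

*Dependence on timing.* Keep the gain $n^2$ and the contact time $n^{-3}$ in $[n,n+1]$, but divide the contact into $n$ equally spaced pulses. Each pulse has capacity of order $n^{-2}$. By (3) and Lemma 1(a), the unit interval has capacity of order $1/n$, so consensus holds.

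The undivided schedule fails, yet its gain has the same distribution of values on every interval $[n,n+1]$. Hence no test that depends only on integrals $\int_n^{n+1}F(k(t))\,dt$ can decide consensus for heat processes.

### B. Robust synchronization

*Periodic contacts.* Let the links be on with gain $k$ for a time $\ell\le T/2$ in each period $T\le1$. Then
$$\Gamma\asymp\frac T{k\ell}+\frac T{\sqrt\ell}. \tag{18}$$
To see this, put $\lambda=T/\min\{k\ell,\sqrt\ell\}\ge\sqrt T$. A $\frac12$-good length satisfies $h\ge T/2$, so its windows have capacity at most $Ch/\lambda$ by Lemma 1(a). This forces $\omega(h)\ge c\lambda$. Conversely, choose a multiple $h$ of $2T$ with $\omega(h)\asymp\lambda$. It is $c$-good by (3), and then (12) and (14) give (18).

Raising the gain beyond $\ell^{-1/2}$ thus improves the attenuation by at most a constant factor. Strong attenuation is possible with a small duty cycle, provided that $\ell$ is much larger than $T^2$.

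*Arbitrary switching.* Let $L_0$ now switch measurably among strongly connected unweighted digraphs, and let $k(t)\ge1$ be nondecreasing. By (17), $h_*(t)\le k(t)^{-2}$. If $k(t)/t\to\infty$, the boundary values synchronize under all disturbances of linear growth, which include those of [1].

## VI. Conclusion

For one-dimensional heat processes with different constant diffusivities, coupled over a cut-balanced time-varying graph, a capacity on the time axis plays the role that the integral of the weights plays for integrators. It determines the clusters exactly, and it determines the disturbance gain up to constants.

The proofs use instantaneous cut balance and the fact that all agents obey the same equation near the controlled end after rescaling. Reciprocity that holds only over time, rough coefficients, bodies in higher dimension and measurement noise are not covered.

## Appendix: Proof of Theorem 2

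In Steps 1–3, $h$ is a $\frac12$-good length and all times are at least $t_0$. Letting $h$ approach $h_*$ then gives (15) and the upper bound in (14).

### Step 1: exponential decay

By (12), there is a $\frac12$-good length $H$ with $1\le H\le C(1+h)$. Let $\psi=0$. We claim that there are constants $T\ge1$ and $\varepsilon_0>0$ such that, with $s'=s+2T+H$,
$$\int_s^{s'}J\le\varepsilon_0\,O(s)\quad\Longrightarrow\quad O(s')\le\tfrac12O(s). \tag{19}$$

Normalize $O(s)=1$. Choose $T$ large and $\varepsilon_0$ small, so that the first two terms on the right of (11) add up to at most $1/(16N)$ for $t\in[s+T,s']$.

Suppose that the means $\bar Q_i(s)$ have oscillation at least $1/4$. Then some cut $S$ has $|\bar Q_i(s)-\bar Q_j(s)|\ge1/(4N)$ for all $i\in S$ and $j\notin S$. Put $v=\min_{i\in S,\,j\notin S}|y_i-y_j|$. By (11),
$$v+2\,\kappa*J\ge\frac1{8N}\quad\text{on }[s+T,s'],$$
and $a_Sv\le J$. Lemma 1(b) gives $\frac12\le\operatorname{Cap}(a_S;[s+T,s'])\le48N\varepsilon_0$. This is impossible for small $\varepsilon_0$.

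The means therefore have oscillation less than $1/4$. For $x\ge l$ and $t\in[s+T,s']$, all values $Q_i(x,t)$ then lie in one interval of length $3/8$. On the collar, $\max_iQ_i$ and $-\min_iQ_i$ are subsolutions with inflow at most zero. Hence $O(s')\le3/8+Ce^{-cT}$, which proves (19) for large $T$.

If $O$ stays above $O(s)/2$ through $n$ consecutive blocks of length $2T+H$, then (19) and (10) give $n\varepsilon_0/2\le C$. So $O$ halves within a time $C(1+h)$, which is (15) with $h$ in place of $h_*$.

Now start from rest with $|\psi_i|\le1$. Split $\psi$ into pieces supported on consecutive intervals of length $1+h$. Apply (13) to each piece on its own interval, and the exponential decay afterwards. Summing gives
$$O(t)\le C(1+h). \tag{20}$$
This proves $\Gamma\le C\omega(h)$ when $h$ is bounded below by a constant. Steps 2 and 3 treat small $h$.

### Step 2: contraction near the boundary

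We show that there are constants $R\ge1$ and $c_1\in(0,1)$ with the following property.

*Let $Q$ solve the undisturbed network on the box $[0,l]\times[0,3]$, with $W(Q)\le1$ at $t=0$ and at $x=l$. If $\operatorname{Cap}(a_S;[1,1+R^{-2}])\ge1/(2R)$ for every cut, then $W(y(3))\le1-c_1$.*

Put $\varepsilon=\int_0^3J$. By Lemma 2(b), (H3) and (H2), $W(Q)\le1$ in the box and
$$W(y(3))\le1-c\,(g_0*J)(3)\le1-c\varepsilon .$$
It therefore suffices to consider $\varepsilon\le\varepsilon_1$, for a small constant $\varepsilon_1$.

Let $Q^0$ have the same data at $t=0$ and $x=l$, and zero inflow. The differences $Q^0_i-Q^0_j$ are bounded by $C$. By even reflection at $x=0$ and interior estimates, they are $C$-Lipschitz on $[0,l/2]\times[1,3]$. Choose $R$ so that their values at $x=0$ vary by at most $1/(4N)$ during $[1,1+R^{-2}]$.

Suppose that $W(Q^0(0,1))\ge1/2$. Then the entries of $Q^0(0,1)$ have a gap of at least $1/(2N)$ across some cut $S$. With $v$ defined as in Step 1,
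$$v+2\,\kappa*J\ge\frac1{4N}\quad\text{on }[1,1+R^{-2}].$$
Lemma 1(b) gives $1/(2R)\le24N\varepsilon$, which is impossible for small $\varepsilon_1$.

Hence $W(Q^0(0,1))<1/2$, and $W(Q^0(x,1))\le3/4$ on $[0,\delta]$ for a constant $\delta\in(0,l/2]$. Also $\|Q(\cdot,1)-Q^0(\cdot,1)\|_{L^1}\le C\varepsilon$. For small $\varepsilon_1$ this gives
$$\int_0^\delta\big(1-W(Q(x,1))\big)\,dx\ge\delta/8 .$$
The function $1-W(Q)$ is a nonnegative supersolution with nonnegative inflow. Positivity of the heat kernel of the collar gives $1-W(y(3))\ge c$, as required.

### Step 3: small windows

Suppose that $r=R\sqrt h\le1$. Start from rest at $t_0$ with $|\psi_i|\le1$. Fix $t_1>t_0$ and put $G=\sup_{[t_0,t_1]}W(y)$, which is finite by (13).

The function $W(Q)$ is a subsolution on the collar, and $W(Q(l,t))\le C$ by (20). The maximum principle gives
$$W(Q(x,t))\le G+Cx,\qquad t_0\le t\le t_1 .$$

For $t\le t_0+3r^2$, (13) gives $W(y(t))\le Cr$. For later $t$, consider the box $[0,rl]\times[t-3r^2,t]$. Write $Q=Q'+Q''$ there, where $Q''$ carries the disturbance and has zero data at the initial time of the box and at $x=rl$. Comparison with $\pm(rl-x)$ gives $|Q''_i|\le rl$.

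Rescale $x$ by $r$ and $t$ by $r^2$. The weights are multiplied by $r$, so $K$ is unchanged. By (1), capacities are divided by $r$. Windows of length $h$ become windows of length $R^{-2}$ with capacity at least $1/(2R)$. Step 2 applies to $Q'$, and yields
$$W(y(t))\le(1-c_1)(G+Cr)+Cr .$$
Taking the supremum over $t\le t_1$ gives $G\le Cr$. Thus $\Gamma\le C\sqrt h$, and the upper bound in (14) is proved.

### Step 4: the lower bound

Let $\gamma\le1/K$ be a small constant, fixed below, and let $h$ be a length that is not $\gamma$-good. Then some cut $S$ and some $I=[s,s+h]$, $s\ge t_0$, satisfy $\operatorname{Cap}(a_S;I)<\gamma\min\{\sqrt h,1\}$. By (2), the capacity of $a_{S^c}$ is at most $K$ times this bound.

Divide $I$ into $\lceil h\rceil$ equal intervals. For both $a_S$ and $a_{S^c}$, the sum of the capacities of the pieces satisfies
$$\mathcal C\le C\gamma\min\{\sqrt h,1\}.$$
This is immediate for $h\le1$. For $h>1$ it follows from the first inequality in (3), since the pieces have length at least $1/2$.

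Start from rest. During $I$, apply the disturbance $\psi^0$ of Lemma 7 to the agents of $S$, and no disturbance to the others. By (13), the boundary values of $Q$ and of $Z-Q$ are bounded by $C\omega(h)$ on $I$.

Apply the second inequality in (8) to $Z-Q$ on $S$ and to $Q$ on $S^c$. Since $\omega(h)\min\{\sqrt h,1\}\le2h$ and $\int_0^h\omega\ge h\,\omega(h)/2$, we obtain
$$\frac1h\int_I\Big(\frac1{|S|}\sum_{i\in S}y_i-\frac1{|S^c|}\sum_{j\notin S}y_j\Big)dt\ge\Big(\frac12-C\gamma\Big)\omega(h).$$
Fix $\gamma$ so that $C\gamma\le1/4$. As $\psi^0\le C$, it follows that $\Gamma\ge c\,\omega(h)$.

By (12), no length $h<h_*/\lceil16/\gamma^2\rceil$ is $\gamma$-good. This proves the lower bound in (14), including the case $h_*=\infty$.

### Step 5: the equivalences

Suppose that consensus is exponential, uniformly in the starting time. Splitting $\psi$ into pieces of unit length, as for (20), gives $\Gamma<\infty$. Hence $h_*<\infty$ by (14). Together with Step 1, this proves (ii).

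Assume (16), and split the solution at time $t/2$ into its free and forced parts. By (14) and (15), for large $t$,
$$\operatorname{osc}y(t)\le2e^{-ct}O(t/2)+C\sqrt{h_*(t/2)}\,\|\psi\|_{L^\infty(t/2,t)} .$$
By (13), $O(t/2)$ grows at most polynomially. Both terms therefore tend to zero.

Conversely, suppose that $t_n^{2m}h_*(t_n)\ge\delta>0$ along a sequence $t_n\to\infty$. By (14), there are times $t_n'>t_n$ and disturbances $\psi^{(n)}$, supported in $[t_n,t_n']$ and bounded by $t_n^m$, whose responses from rest satisfy $\operatorname{osc}y(t_n')\ge c\sqrt\delta$. Pass to a subsequence with $t_{n+1}>t_n'$, and put $\psi=\sum_n\pm\psi^{(n)}$.

Since $\operatorname{osc}$ is a seminorm, one of the two signs of $\psi^{(n)}$ gives $\operatorname{osc}y(t_n')\ge c\sqrt\delta$, whatever the earlier signs are. Later terms do not affect time $t_n'$. Choosing the signs successively produces a disturbance with $|\psi_i(t)|\le t^m$ under which the boundary values do not synchronize. This proves (iii). $\square$
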